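# Sharp Lower Bounds for the Critical Level of the Natural Residual Function for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yamashita and Fukushima proved that the natural residual function $r$ of a variational inequality problem in $R^n$ is level-bounded when the mapping $F$ is strongly coercive. We determine how much of this result survives in a separable Hilbert space. For strongly coercive $F$, the critical level $\liminf_{\|x\|\to\infty}r(x)$ is at least the sum of two numbers, the thickness of the feasible set $S$ and the coercivity radius of $F$. If $F$ is also continuous and monotone and $S$ is unbounded, equality holds after a generic orthogonal transformation of $S$. Hence the finite-dimensional theorem extends exactly to the sets that are bounded or infinitely thick. Moreover, a continuous strongly monotone mapping has a level-bounded residual for every $S$ exactly when it is bounded on bounded sets. For unbounded $S\subseteq R^n$, we also show that the level guaranteed by coercivity at the feasible points alone is exactly the width of $S$. This corrects a remark of Yamashita and Fukushima.

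**Key words:** *variational inequality problem, natural residual, level-boundedness, coercivity, Hilbert space*

**Mathematics Subject Classification:** *47J20, 47H05, 90C33*

## 1 Introduction

Our aim is to find the level up to which coercivity keeps the level sets of the natural residual function bounded. Let $H\neq\{0\}$ be a real separable Hilbert space with closed unit ball $B$. Given a nonempty closed convex set $S\subseteq H$ and a mapping $F:H\to H$, the variational inequality problem (VIP) asks for $x\in S$ with

$$\langle F(x),y-x\rangle\ge 0\quad\forall y\in S. \tag{1}$$

We assume continuity of $F$ only where we say so.

The solutions of (1) are the zeros of the natural residual function

$$r(x):=\|x-P_S(x-F(x))\|,$$

where $P_S$ is the projection onto $S$. The convergence analysis of descent methods for $r$, or for the related D-gap function [10, 14], usually requires the initial level set to be bounded. This is governed by the *critical level*

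$$\ell(F,S):=\liminf_{\|x\|\to\infty}r(x)\in[0,\infty].$$

The set $\{x\mid r(x)\le\alpha\}$ is bounded for $\alpha<\ell(F,S)$ and unbounded for $\alpha>\ell(F,S)$. Thus $r$ is level-bounded if and only if $\ell(F,S)=\infty$. This is automatic for bounded $S$, because $r(x)\ge\operatorname{dist}(x,S)$.

Let us call $F$ *coercive at* $y$ if $\langle F(x),x-y\rangle/\|x\|\to+\infty$ as $\|x\|\to\infty$. Following Yamashita and Fukushima [13], we call $F$ *weakly coercive* if this holds for some $y\in H$, and *strongly coercive* if it holds for all $y\in H$. Every strongly monotone mapping is strongly coercive.

In $R^n$, level-boundedness was obtained under strong monotonicity by Peng and Fukushima [11], and under strong coercivity in [13, Theorem 3.1]. Together with Pang's estimate [9], it gives an error bound on every level set when $F$ is strongly monotone and locally Lipschitz [13, Corollary 3.1]. Huang and Ng [3] showed that strong monotonicity alone does not give a global D-gap error bound. Error bounds for nonmonotone problems were developed in [7, 8], and descent methods in Hilbert space were studied in [6]. We know of no earlier work that determines finite critical levels.

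A finite critical level can occur even for a strongly monotone complementarity problem. Let $S$ be the nonnegative orthant of $H=l^2$, and let $F$ be the gradient of

$$\frac12\|x\|^2+\frac12\sum_{j=1}^\infty j^2\max\{0,\;x_{2j}-x_{2j-1}/j-1\}^2 .$$

The sum is locally finite, so $F$ is strongly monotone and locally Lipschitz. Let $x^k$ have the entries $(k,3)$ in positions $2k-1$ and $2k$, and zeros elsewhere. Then $F(x^k)$ has the entries $(0,3+k^2)$ in these positions, and zeros elsewhere. Hence $r(x^k)=\|\min\{x^k,F(x^k)\}\|=3$, although $\|x^k\|\to\infty$.

In Section 2 we define a number $\kappa(S)$ depending only on the set and a number $\beta(F)$ depending only on the mapping. In Section 3 we prove that every strongly coercive $F$ satisfies

$$\ell(F,S)\ge\kappa(S)+\beta(F). \tag{2}$$

Our main result shows that (2) is sharp for each continuous, monotone, weakly coercive $F$ and each unbounded $S$: it becomes an equality once $S$ is moved by a generic orthogonal operator. In Section 4 we return to $R^n$ and find the exact level guaranteed by the set-dependent condition proposed in [13, Section 4].

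## 2 Coercivity Radius and Thickness

We begin with the quantity attached to the mapping.

**Definition 2.1.** *A mapping $F$ is uniformly coercive on a nonempty bounded set $A$ if*

$$\lim_{\|x\|\to\infty}\ \inf_{y\in A}\frac{\langle F(x),x-y\rangle}{\|x\|}=+\infty .$$

*The coercivity radius of a strongly coercive mapping $F$ is*

$$\beta(F):=\sup\{t\ge0\mid F\text{ is uniformly coercive on }tB\}.$$

In these terms, [13, Theorem 2.1] says that $\beta(F)=\infty$ in $R^n$. The next lemma is what remains true in $H$. Its first part uses the Baire category argument of the uniform boundedness principle.

**Lemma 2.1** *Let $F$ be strongly coercive.*

*(a) We have $\beta(F)>0$.*

*(b) If $0\le t<\beta(F)$ and $K$ is nonempty and compact, then $F$ is uniformly coercive on $tB+K$.*

*Proof.* (a) The closed sets

$$C_m:=\{y\mid\langle F(x),x-y\rangle\ge0\text{ whenever }\|x\|\ge m\},\quad m=1,2,\dots,$$

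cover $H$. By Baire's theorem, some $C_m$ contains a ball $c+2\delta B$ with $\delta>0$. Each $y\in\delta B$ is the midpoint of $c+2y\in C_m$ and $-c$. Therefore

$$\langle F(x),x-y\rangle\ge\tfrac12\langle F(x),x+c\rangle\quad\text{for }\|x\|\ge m.$$

Coercivity at $-c$ gives $\beta(F)\ge\delta$.

(b) Choose $t'<\beta(F)$ and $\theta\in(0,1)$ with $\eta:=(1-\theta)t'-t>0$. There is a finite set $T$ with $K\subseteq T+\eta B$, and so

$$tB+K\subseteq(1-\theta)(t'B)+\theta(\theta^{-1}T).$$

The mapping $F$ is uniformly coercive on $t'B$ and on the finite set $\theta^{-1}T$. The assertion follows because $\langle F(x),x-y\rangle$ is affine in $y$. □

A monotone mapping on $H$ is locally bounded [12], but it need not be bounded on bounded sets. The following elementary lemma describes how it can blow up. We write $\rightharpoonup$ for weak convergence.

**Lemma 2.2** *Let $F$ be monotone, let $\{y^k\}$ be bounded with $\|F(y^k)\|\to\infty$, and put $u^k:=F(y^k)/\|F(y^k)\|$.*

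*(a) We have $u^k\rightharpoonup0$.*

*(b) If $F$ is bounded on $tB$, then $\liminf_k\langle u^k,y^k\rangle\ge t$.*

*(c) If $\{x^k\}$ is bounded and $\liminf_k\langle u^k,x^k-y^k\rangle>0$, then $\|F(x^k)\|\to\infty$.*

*Proof.* By monotonicity, every $x\in H$ satisfies

$$\langle u^k,x-y^k\rangle\le\frac{\|F(x)\|\,\|x-y^k\|}{\|F(y^k)\|}. \tag{3}$$

For fixed $x$, this gives $\limsup_k\langle u^k,x\rangle\le\sup_k\|y^k\|$. Applying the last inequality to all real multiples of $x$ proves (a). Taking $x=tu^k$ in (3) proves (b), and taking $x=x^k$ proves (c). □

For monotone mappings, the coercivity radius is a radius of boundedness.

**Lemma 2.3** *If $F$ is monotone and weakly coercive, then it is strongly coercive and*

$$\beta(F)=\sup\{t\ge0\mid F\text{ is bounded on }tB\}. \tag{4}$$

*Proof.* Let $F$ be coercive at $y^0$ and let $\theta\in(0,1)$. Monotonicity gives

$$\langle F(x),x-\theta y^0-(1-\theta)y\rangle\ge\theta\langle F(x),x-y^0\rangle-(1-\theta)\|F(y)\|\,\|x-y\|.$$

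Hence $F$ is uniformly coercive on $\theta y^0+(1-\theta)A$ whenever $A$ and $F(A)$ are bounded. Letting $A$ range over the singletons proves strong coercivity. We may therefore take $y^0=0$, $A=tB$ and $\theta$ arbitrarily small. This gives $\beta(F)\ge\beta'$, where $\beta'$ is the right-hand side of (4).

Suppose that $\beta'<t<\rho<t'<\beta(F)$. By uniform coercivity on $t'B$, there is an $m$ such that

$$\langle F(x),x\rangle\ge t'\|F(x)\|\quad\text{for }\|x\|\ge m. \tag{5}$$

Choose $y^k\in tB$ with $\|F(y^k)\|\to\infty$, and define $u^k$ as in Lemma 2.2. Fix $p$ with $\|p\|\ge m+\rho$ and put $x^k:=p+\rho u^k$. Since $u^k\rightharpoonup0$, we have $\liminf_k\langle u^k,x^k-y^k\rangle\ge\rho-t>0$. By Lemma 2.2, $\|F(x^k)\|\to\infty$ and $a^k:=F(x^k)/\|F(x^k)\|\rightharpoonup0$. Now (5) yields

$$t'\le\langle a^k,x^k\rangle\le\langle a^k,p\rangle+\rho\to\rho,$$

a contradiction. □

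We turn to the quantity attached to the set.

**Definition 2.2.** *The thickness of $S$ is*

$$\kappa(S):=\sup\{s\ge0\mid sB\subseteq S+K\text{ for some compact set }K\}.$$

The thickness is invariant under translations and orthogonal operators, that is, linear isometries of $H$ onto $H$. It is always infinite in $R^n$. The closed convex sets of positive thickness are the compactly epi-Lipschitzian ones, studied by Borwein, Lucet and Mordukhovich [2]. The following formula is a quantitative form of the dual description of such sets. We put $\sigma_S(v):=\sup_{z\in S}\langle v,z\rangle$ and $\inf\emptyset:=\infty$.

**Lemma 2.4** *We have*

$$\kappa(S)=\inf\Big\{\limsup_{k\to\infty}\sigma_S(v^k)\ \Big|\ \|v^k\|=1,\ v^k\rightharpoonup0\Big\}.$$

*Proof.* Let $sB\subseteq S+K$ with $K$ compact, and let $\{v^k\}$ be as in the formula. Then $s\le\sigma_S(v^k)+\sigma_K(v^k)$ and $\sigma_K(v^k)\to0$. This proves "$\le$".

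Both sides are translation invariant, so we may assume $0\in S$. Let $s>\kappa(S)$, let $\{c^j\}$ be dense in $H$, and put $K_k:=\operatorname{conv}\{\pm kc^j\mid j\le k\}$. The closed convex set $S+K_k$ omits a point of $sB$. Separation gives a unit vector $v^k$ with

$$\sigma_S(v^k)+k\max_{j\le k}|\langle v^k,c^j\rangle|<s.$$

Both terms are nonnegative. Hence $\sigma_S(v^k)<s$ and $v^k\rightharpoonup0$. □

For example, in an infinite-dimensional space a line has thickness $0$, and the set of points within distance $a$ of a line has thickness $a$. The orthant of $l^2$ has thickness $0$, as the negatives of the coordinate vectors show. A convex cone with an interior point has infinite thickness.

## 3 Critical Level of the Natural Residual Function

By the variational characterization of the projection, $x-P_S(x-F(x))=e$ holds if and only if

$$x\in S+e\quad\text{and}\quad\langle F(x)-e,x-w\rangle\le0\quad\forall w\in S+e. \tag{6}$$

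Thus a point with residual vector $e$ solves a VIP on the translated set $S+e$. We first use this to prove the lower bound, which contains [13, Theorem 3.1].

**Theorem 3.1** *If $F$ is strongly coercive, then $\ell(F,S)\ge\kappa(S)+\beta(F)$. In particular, $\ell(F,S)>0$.*

*Proof.* Let $sB\subseteq S+K$ with $s\ge0$ and $K$ compact, and let $0\le t<\beta(F)$. It suffices to show that $\{x\mid r(x)\le s+t\}$ is bounded.

Let $x$ belong to this set. Split its residual vector as $e=e'+e''$ with $\|e'\|\le s$ and $\|e''\|\le t$. Write $-e'=z+c$ with $z\in S$ and $c\in K$. Then

$$w:=z+e=e''-c\in(S+e)\cap(tB-K).$$

By (6), $\langle F(x),x-w\rangle\le(s+t)\|x-w\|$. Since $F$ is uniformly coercive on the bounded set $tB-K$ by Lemma 2.1, this inequality bounds $\|x\|$. □

Let $O(H)$ be the group of orthogonal operators with the topology of pointwise norm convergence. It is a completely metrizable topological group [4, Section 9.B], so Baire's theorem applies to it.

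We also need a classical existence theorem [5, Chapter III, Corollary 1.8]: if $G:H\to H$ is continuous, monotone and coercive at some point of a closed convex set $C$, then the VIP defined by $G$ and $C$ has a solution.

The next theorem is our main result. In its proof, a reflection aligns a direction in which $S$ is thin with a direction in which $F$ blows up. A translation then moves the nearby points of $S$ into the region where $F$ is large, and a small rotation brings one distant point of $S$ back out of that region. This forces the solution of (6) to lie far away.

**Theorem 3.2** *Let $F$ be continuous, monotone and weakly coercive, and let $S$ be unbounded. Then the operators $U\in O(H)$ with*

$$\ell(F,US)=\kappa(S)+\beta(F)$$

*form a dense $G_\delta$ subset of $O(H)$.*

*Proof.* Put $L:=\kappa(S)+\beta(F)$. By Lemma 2.3 and Theorem 3.1, $\ell(F,US)\ge L$ for every $U$. So we may assume $L<\infty$, in which case $H$ is infinite-dimensional. Let $r_U$ be the natural residual function of $F$ and $US$. The set in the theorem is the intersection of the sets

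$$\mathcal G_m:=\{U\mid r_U(x)<L+1/m\text{ for some }x\text{ with }\|x\|>m\},\quad m=1,2,\dots.$$

For fixed $y$, the vector $P_{US}(y)=UP_S(U^{-1}y)$ depends continuously on $U$. Hence each $\mathcal G_m$ is open, and it remains to prove that it is dense. It is enough to show that the identity $I$ lies in its closure. Indeed, the same statement applied to $U_0S$, which is unbounded and has the same thickness, puts any given $U_0$ in the closure.

Fix $m$, and choose $s,t,\rho$ with

$$s>\kappa(S),\qquad t>\beta(F),\qquad s+t<\rho<L+1/m.$$

Let $\varepsilon\in(0,1)$ be any number such that

$$\delta:=\rho-s-t-\varepsilon(m+\rho)>0 .$$

First we construct the reflection. By Lemma 2.3, there are $y^k\in tB$ with $\|F(y^k)\|\to\infty$. By Lemma 2.2, $u^k:=F(y^k)/\|F(y^k)\|\rightharpoonup0$. By Lemma 2.4, there are unit vectors $v^k\rightharpoonup0$ with $\sigma_S(v^k)\le s$. Replacing $\{v^k\}$ by a subsequence, we may assume $|\langle u^k,v^k\rangle|\le1/2$ for all $k$. Define

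$$Q_kx:=x-2\,\frac{\langle u^k+v^k,x\rangle}{\|u^k+v^k\|^2}\,(u^k+v^k).$$

This operator is orthogonal and self-adjoint, and $Q_ku^k=-v^k$. Therefore

$$\langle u^k,Q_kz\rangle\ge-s\quad\forall z\in S. \tag{7}$$

Since $u^k+v^k\rightharpoonup0$ and $\|u^k+v^k\|\ge1$, we also have $Q_kx\to x$ for every $x$.

Next we construct the rotation. Choose $p\in S$ with $\|p\|\ge3\rho/\varepsilon$. Let $q$ be the positive multiple of $p$ with $\|q\|^2+\rho^2=\|p\|^2$. Then $\|p-q\|\le\rho$ and $\|q-\rho u^k\|\to\|p\|$. Put

$$p^k:=\|p\|\,\frac{q-\rho u^k}{\|q-\rho u^k\|},\qquad w^k:=p^k+\rho u^k .$$

Then $w^k\to q$ in norm. For all large $k$,

$$\|p^k-Q_kp\|\le\|w^k-Q_kp\|+\rho\le3\rho .$$

The vectors $Q_kp$ and $p^k$ have the same norm. Let $R_k$ rotate a two-dimensional subspace containing them so that $R_kQ_kp=p^k$, and let it fix the orthogonal complement. For all large $k$,

$$\|R_k-I\|=\frac{\|p^k-Q_kp\|}{\|p\|}\le\varepsilon. \tag{8}$$

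Put $U_k:=R_kQ_k$. The set $U_kS+\rho u^k$ contains $w^k$. The mapping $F-\rho u^k$ is continuous, monotone and strongly coercive, so its VIP on this set has a solution $x^k$. By (6), $r_{U_k}(x^k)=\rho$ and

$$\langle F(x^k),x^k-w^k\rangle\le\rho\|x^k-w^k\|. \tag{9}$$

We claim that $\|x^k\|>m$ for all large $k$. Otherwise, pass to a subsequence with $\|x^k\|\le m$. Write $x^k=R_kQ_kz^k+\rho u^k$ with $z^k\in S$, so that $\|z^k\|\le m+\rho$. By (7) and (8),

$$\langle u^k,x^k-y^k\rangle\ge\rho-s-\varepsilon(m+\rho)-t=\delta .$$

Lemma 2.2(c) gives $\|F(x^k)\|\to\infty$. Put $a^k:=F(x^k)/\|F(x^k)\|$. Since $F$ is bounded near the origin, Lemma 2.2(a) and (b), applied to $\{x^k\}$, give

$$a^k\rightharpoonup0,\qquad\liminf_{k\to\infty}\langle a^k,x^k\rangle>0.$$

As $\{w^k\}$ converges in norm, $\langle a^k,w^k\rangle\to0$. Dividing (9) by $\|F(x^k)\|$, we obtain $\limsup_k\langle a^k,x^k\rangle\le0$. This contradiction proves the claim.

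Thus $U_k\in\mathcal G_m$ for all large $k$. Moreover, $\limsup_k\|U_kx-x\|\le\varepsilon\|x\|$ for every $x$. Since $\varepsilon$ can be arbitrarily small, every neighborhood of $I$ meets $\mathcal G_m$. □

We draw three consequences. The first identifies the continuous monotone coercive mappings for which the conclusions of [13, Theorems 2.1 and 3.1] remain true. It shows that one-dimensional feasible sets already detect every failure.

**Corollary 3.1** *Let $F$ be continuous, monotone and weakly coercive. The following are equivalent.*

*(a) $F$ is bounded on bounded sets.*

*(b) $F$ is uniformly coercive on every nonempty bounded set.*

*(c) $r$ is level-bounded for every nonempty closed convex set $S$.*

*(d) $r$ is level-bounded whenever $S$ is a line through the origin.*

*Proof.* By Lemma 2.3, both (a) and (b) mean $\beta(F)=\infty$. This implies (c) by Theorem 3.1, and (c) implies (d). If $\beta(F)<\infty$, then the continuous mapping $F$ is unbounded on a ball, so $H$ is infinite-dimensional. Lines then have thickness $0$, and Theorem 3.2 gives a line $S$ through the origin with $\ell(F,S)=\beta(F)<\infty$. □

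To characterize the feasible sets, we use an interpolation lemma, which will be needed again in Section 4.

**Lemma 3.1** *Let $x^k,h^k\in H$ with $\|x^k\|\to\infty$. There is a $C^\infty$ function $g:H\to R$ with the following properties.*

*(a) $\nabla g$ is Lipschitz continuous on bounded sets.*

*(b) $\nabla g(x^k)=x^k+h^k$ for infinitely many $k$.*

*(c) $\nabla g$ is uniformly coercive on every nonempty bounded set $A$ such that $\inf_{y\in A}\langle h^k,x^k-y\rangle\ge0$ for all large $k$.*

*Proof.* Pass to a subsequence for which the balls $x^k+B$ are disjoint. Let $\chi:H\to[0,1]$ be a $C^\infty$ function of $\|x\|^2$ that equals $1$ near the origin and vanishes outside $B$. Define

$$g(x):=\frac12\|x\|^2+\sum_k\chi(x-x^k)\arctan\langle h^k,x-x^k\rangle .$$

Each summand has a bounded second derivative, and a bounded set meets only finitely many of the balls. This gives (a), and (b) follows by differentiation.

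Let $x\in x^k+B$ and $\tau:=\langle h^k,x-x^k\rangle$. If $\langle h^k,x^k-y\rangle\ge0$, then

$$\frac{\langle h^k,x-y\rangle}{1+\tau^2}\ge\frac{\tau}{1+\tau^2}\ge-\frac12 .$$

With $C:=\frac\pi2\sup\|\nabla\chi\|$, it follows that

$$\langle\nabla g(x),x-y\rangle\ge\langle x,x-y\rangle-C\|x-y\|-\frac12 .$$

Outside the balls, $\nabla g(x)=x$. For $A$ as in (c), the last inequality therefore holds for all $y\in A$ once $\|x\|$ is large. This proves (c). □

The function $f_0$ in the next proof is of the standard type used to produce continuous convex functions that are unbounded on a ball; see [1].

**Corollary 3.2** *The function $r$ is level-bounded for every strongly coercive $F$ if and only if $S$ is bounded or $\kappa(S)=\infty$.*

*For any other $S$, the finite critical levels of strongly coercive mappings fill exactly the interval $(\kappa(S),\infty)$. Each value in this interval is attained by*

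*(a) a $C^\infty$ gradient that is strongly monotone and locally Lipschitz, and*

*(b) a $C^\infty$ gradient that is strongly coercive and Lipschitz on bounded sets.*

*Proof.* In view of Theorem 3.1 and Lemma 2.1(a), only the attainment needs proof. Let $S$ be unbounded and $\kappa(S)<\alpha<\infty$. Then $H$ is infinite-dimensional, and we identify it with $l^2$. Put $\gamma:=\alpha-\kappa(S)$. Take a convex $C^\infty$ function $\varphi:R\to R$ whose zero set is $(-\infty,0]$, and let

$$f_0(x):=\|x\|^2+\sum_{j=1}^\infty j\,\varphi(x_j-\gamma).$$

The sum is locally finite, so $\nabla f_0$ is $C^\infty$, locally Lipschitz and strongly monotone with modulus $2$. It equals $2I$ on $\gamma B$. For $t>\gamma$, its norm at $t$ times the $j$th coordinate vector is $2t+j\varphi'(t-\gamma)$, which tends to infinity with $j$. Hence $\beta(\nabla f_0)=\gamma$ by Lemma 2.3.

Theorem 3.2 gives a $U$ with $\ell(\nabla f_0,US)=\alpha$. Put $f:=f_0\circ U$. The residual of $(\nabla f,S)$ at $x$ equals that of $(\nabla f_0,US)$ at $Ux$. Thus $\ell(\nabla f,S)=\alpha$, which proves (a).

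For (b), choose $x^k$ with $\|x^k\|\to\infty$ along which the residual of $(\nabla f,S)$ tends to $\alpha$. The mapping $G:=\nabla f-I$ is strongly monotone and bounded on $\gamma B$. By Lemma 2.3, it is uniformly coercive on every singleton and on $tB$ for $0\le t<\gamma$. Apply Lemma 3.1 with $h^k:=G(x^k)$. Then $\nabla g$ is strongly coercive with $\beta(\nabla g)\ge\gamma$, so $\ell(\nabla g,S)\ge\alpha$ by Theorem 3.1. The reverse inequality holds because $\nabla g(x^k)=\nabla f(x^k)$ for infinitely many $k$. □

In particular, on the orthant of $l^2$ every positive number is the critical level of a smooth strongly convex minimization problem. The mapping $\nabla f_0$ also shows that the orthogonal operator in Theorem 3.2 cannot be omitted. On the orthant it satisfies $r(x)\ge\|x\|$, although $\kappa(S)+\beta(\nabla f_0)=\gamma$.

The last consequence gives the range of levels on which the error bound of [13, Corollary 3.1] survives.

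**Corollary 3.3** *Let $F$ be strongly monotone and locally Lipschitz, and let $x^*$ be the solution of (1). For each $\alpha$ with $0<\alpha<\kappa(S)+\beta(F)$, there is a constant $C$ such that*

$$\|x-x^*\|\le C\,r(x)\quad\text{whenever }r(x)\le\alpha. \tag{10}$$

*If $S$ is unbounded, then for all $U$ in a dense $G_\delta$ subset of $O(H)$, the problem on $US$ admits no such bound for any $\alpha>\kappa(S)+\beta(F)$.*

*Proof.* Let $\mu$ be the modulus of strong monotonicity, let $e$ be the residual vector at $x$, and put $w:=x^*+e$. Since $x-e\in S$, we have $\langle F(x^*),x-w\rangle\ge0$. Together with (6), this gives

$$\mu\|x-w\|^2\le\langle F(x)-F(w),x-w\rangle\le\langle e+F(x^*)-F(w),x-w\rangle .$$

Consequently,

$$\|x-x^*\|\le\|e\|+\mu^{-1}\big(\|e\|+\|F(x^*+e)-F(x^*)\|\big).$$

By Lipschitz continuity near $x^*$, this proves a bound of the form (10) for $r(x)\le\eta$, with some $\eta>0$. The set where $\eta<r(x)\le\alpha$ is bounded by Theorem 3.1, so (10) follows after enlarging $C$. Since (10) forces the level set to be bounded, the second assertion follows from Theorem 3.2. □

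## 4 Coercivity at Feasible Points

We now let $H=R^n$ and ask whether coercivity at the points of $S$ is enough. Write $S=\prod_{i=1}^NS_i$ with $S_i\subseteq R^{n_i}$, allowing $N=1$, and partition vectors accordingly. It is stated without proof in [13, Section 4] that $r$ is level-bounded if

$$\lim_{\|x\|\to\infty}\max_{1\le i\le N}\frac{\langle F_i(x),x_i-y_i\rangle}{\|x-y\|}=+\infty\quad\forall y\in S. \tag{11}$$

A maximum is at least the average, so (11) holds whenever $F$ is coercive at every $y\in S$.

The statement is false without a restriction on $S$. Take $S=R\times[0,1]$ and

$$F(x)=\big(x_1(x_2-2)^2,\ x_1^2+x_2^3\big)^T.$$

For $y\in S$, the inequalities $x_1(x_1-y_1)\ge\frac12(x_1^2-y_1^2)$ and $\frac12(x_2-2)^2+x_2-y_2\ge\frac12$ give

$$\langle F(x),x-y\rangle\ge\tfrac12x_1^2+x_2^3(x_2-y_2)-\tfrac12y_1^2(x_2-2)^2 .$$

Hence (11) holds. At $x^k=(k,2)^T$, however, $P_S(x^k-F(x^k))=(k,0)^T$, and so $r(x^k)=2$ for all $k$.

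The correct statement involves the *width*

$$\omega(S):=\min_{\|u\|=1}\big(\sigma_S(u)+\sigma_S(-u)\big)\in[0,\infty].$$

The minimum exists by lower semicontinuity. The width is finite exactly when $S$ lies between two parallel hyperplanes.

**Theorem 4.1** *Let $S=\prod_{i=1}^NS_i\subseteq R^n$ be nonempty, closed and convex.*

*(a) If $F$ satisfies (11), then $\ell(F,S)\ge\omega(S)$.*

*(b) If $S$ is unbounded, then some $C^\infty$ gradient $F$ is coercive at every point of $S$ and satisfies $\ell(F,S)=\omega(S)$.*

*Consequently, (11) guarantees level-boundedness if and only if $S$ is bounded or $\omega(S)=\infty$.*

*Proof.* (a) Let $0\le t<\omega(S)$. The convex set $S-S$ has support function $\sigma_S(u)+\sigma_S(-u)$. Hence $tB$ lies in the interior of its closure, which equals its interior. Cover $tB$ by finitely many cubes contained in $S-S$, and write each vertex as a difference of two points of $S$. This gives a finite set $T\subseteq S$ with

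$$tB\subseteq S-\operatorname{conv}T .$$

Let $T_i\subseteq S_i$ be the set of $i$th blocks of the points of $T$.

Suppose that $x$ has residual vector $e$ with $\|e\|\le t$. Since $-e\in S-\operatorname{conv}T$, there is a point $c\in(S+e)\cap\operatorname{conv}T$. The product set $S+e$ contains the vector obtained from $x$ by replacing $x_i$ with $c_i$. Hence (6) gives $\langle F_i(x)-e_i,x_i-c_i\rangle\le0$ for every $i$. As $c_i\in\operatorname{conv}T_i$, the same inequality holds with some $y_i\in T_i$ in place of $c_i$. The resulting vector $y$ belongs to the finite set $\prod_iT_i\subseteq S$ and satisfies

$$\max_i\langle F_i(x),x_i-y_i\rangle\le t\|x-y\|.$$

For each of these finitely many $y$, (11) confines $x$ to a bounded set. Thus $\ell(F,S)\ge t$.

(b) If $\omega:=\omega(S)=\infty$, take $F=I$. Otherwise, translate so that $0\in S$, let $u$ be a unit vector attaining the width, and put $\sigma:=\sigma_S(u)\ge0$. Then

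$$\sigma-\omega\le\langle u,y\rangle\le\sigma\quad\forall y\in S. \tag{12}$$

The unbounded set $S$ has a unit recession direction $d$, and (12) implies $\langle u,d\rangle=0$. For integers $k>\sigma$, define

$$p^k:=k^2d+ku,\qquad z^k:=P_S(p^k).$$

Since $k^2d\in S$,

$$k-\sigma\le\langle u,p^k-z^k\rangle\le\|p^k-z^k\|\le k .$$

In particular, $\|z^k\|\ge k^2-k$. The vector $\nu^k:=(p^k-z^k)/\|p^k-z^k\|$ is a unit outer normal to $S$ at $z^k$. It satisfies $\langle u,\nu^k\rangle\ge1-\sigma/k$, and $\langle\nu^k,d\rangle\le0$ because $z^k+d\in S$. Therefore

$$\|\nu^k-u\|\le\sqrt{2\sigma/k},\qquad\langle\nu^k,z^k\rangle=\langle\nu^k,p^k\rangle-\|p^k-z^k\|\le\sigma. \tag{13}$$

Put

$$\rho_k:=\omega+k^{-1/4},\quad x^k:=z^k-\rho_k\nu^k,\quad\lambda_k:=2k\|x^k\|^2,\quad h^k:=-\lambda_k\nu^k-x^k .$$

Then $\|x^k\|\to\infty$. Fix $y\in S$. By (12) and (13), for all large $k$,

$$\langle-\nu^k,x^k-y\rangle=\rho_k-\langle\nu^k,z^k\rangle+\langle\nu^k,y\rangle\ge k^{-1/4}-\sqrt{2\sigma/k}\,\|y\|\ge\frac1k .$$

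It follows that, for all large $k$,

$$\langle h^k,x^k-y\rangle\ge2\|x^k\|^2-\|x^k\|\,\|x^k-y\|\ge0 .$$

Lemma 3.1 now gives a $C^\infty$ gradient $F$ that is coercive at every $y\in S$ and satisfies $F(x^k)=-\lambda_k\nu^k$ for infinitely many $k$. For all large such $k$, we have $\lambda_k\ge\rho_k$, so the projection of

$$x^k-F(x^k)=z^k+(\lambda_k-\rho_k)\nu^k$$

onto $S$ is $z^k$. Hence $r(x^k)=\rho_k$, and $\ell(F,S)\le\omega$. Equality follows from (a). □

A closed convex cone in $R^n$ has infinite width if it has an interior point, and width $0$ otherwise. The statement in [13] is therefore correct for the nonlinear complementarity problem, which is the application mentioned there.

## 5 Concluding Remarks

We have measured what is lost when either of two hypotheses of the Yamashita–Fukushima theorem is relaxed. In a separable Hilbert space, strong coercivity guarantees bounded level sets below $\kappa(S)+\beta(F)$, and this level is generically exact for continuous monotone mappings on unbounded sets. In $R^n$, coercivity at the points of an unbounded feasible set guarantees exactly the level $\omega(S)$. The D-gap function lies between two positive multiples of $r^2$ [10, 14], by estimates that do not involve the dimension. Our characterizations of level-boundedness therefore apply to it as well, although its finite critical levels may differ.

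Theorem 3.2 does not give $\ell(F,S)$ for a prescribed position of $S$, and the example after Corollary 3.2 shows that this value can exceed the lower bound. A formula for it would have to describe how the directions in which $S$ is thin are placed relative to those in which $F$ blows up.
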